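# A Short Proof of the Factor-Two Theorem for (k, e)-Anonymous Partitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A group of numerical values is (k, e)-anonymous if it has at least k distinct values and its range is at least e. Koudas, Srivastava, Yu and Zhang studied partitions of a sensitive attribute into such groups. They proved that forbidding groups to overlap at most doubles the smallest attainable maximum range. Their proof repeatedly reshapes an optimal partition and then splits and merges its groups. The first contribution of this paper is a direct proof: select some groups from left to right, and cut the data where the selected groups begin. We also show that no constant below two works, for any k ≥ 2.

The same cuts never increase the sum of the ranges. Our second contribution is a resulting short proof of their theorem on minimizing this sum, with linear time and space on sorted input in place of quadratic. For completeness, we prove their theorems on privacy and query bounds as well. The first treats the partition as given, and the second compares with any valid bounds obtained from a generalized table with the same partition.

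## 1. INTRODUCTION

A table of personal records can be anonymized by dividing it into groups and shuffling the sensitive values within each group. The groups should be varied enough to hide individual values, yet narrow enough to give useful answers to aggregate queries. For a numerical attribute, Koudas et al. [5] express the first requirement by (k, e)-anonymity. They measure the second by the sum or the maximum of the group ranges.

Their paper contains four theorems, and we keep their numbering. We regard Theorem 4 as the main one, since it rests on the longest argument. It states that, for the maximum range, the best non-overlapping partition is within a factor of two of the best partition. This allows them to replace an O(n⁶) exact algorithm by an O(n²) approximation.

The proof in [5], the only earlier one we know, has three stages. It first eliminates nested groups. It then dissolves groups repeatedly until no three overlap. Finally, it passes through the remaining groups, splitting some and merging the pieces into their neighbors.

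We show that none of these stages is needed. A set of values that contains an anonymous group is itself anonymous, so it suffices to keep one old group intact inside each new group. The other old groups may be cut anywhere. Our contributions are as follows.

- We prove Theorem 4 by one construction that applies to an arbitrary anonymous partition (Lemma 6.1). It needs no preliminary reshaping, exchange argument or case analysis. This lemma and the two-sentence deduction in section 6.2 are the entire proof.
- We obtain Theorem 3, on the sum of ranges, from the same lemma. Thus one lemma replaces both structural lemmas of [5]. The algorithm takes O(n) time and space on sorted input.
- We show that the constant in Theorem 4 is best possible for each k ≥ 2.
- We give brief proofs of Theorems 1 and 2, in the models stated in sections 4 and 5.

Section 2 illustrates the construction and section 3 fixes notation. Sections 4 and 5 treat privacy and query bounds. Section 6 contains the main proof and depends only on section 3. Section 7 discusses related work, and section 8 concludes.

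## 2. EXAMPLES

Let k = 2 and e = 4, and consider the anonymous partition

{0, 4}, {2, 6}, {3, 8}, {7, 11}, {10, 15}.

We select the leftmost group, {0, 4}. The first group that begins after 4 is {7, 11}, and we select it too. No group begins after 11. Cutting the data just before 0 and 7 gives figure 1.

| new group | selected group inside it | old group of its largest value | covering |
|---|---|---|---|
| {0, 2, 3, 4, 6} | {0, 4} | {2, 6} | [0, 6] ⊆ [0, 4] ∪ [2, 6] |
| {7, 8, 10, 11, 15} | {7, 11} | {10, 15} | [7, 15] ⊆ [7, 11] ∪ [10, 15] |

**Figure 1: Cutting at the selected groups**

The second column shows that each new group is anonymous. The last column shows that its range is at most the sum of two old ranges. The group {3, 8} has been cut in two, and three old groups overlap on [3, 4]. Neither fact needs any attention.

## 3. BACKGROUND

A microdata table is a multiset of n ≥ 1 rows, each with some quasi-identifiers and a real sensitive value. Let D be the multiset of sensitive values, sorted as x₁ ≤ … ≤ xₙ. Equal values from different rows are different items, and a partition may separate them.

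A *group* G is a nonempty collection of items. Its *span* is the interval I(G) = [min G, max G]. Its *error*, or range, is the length E(G) = max G − min G. For a partition P of D, write

$$\mathrm{sum}(P)=\sum_{G\in P}E(G),\qquad \max(P)=\max_{G\in P}E(G).$$

**DEFINITION 3.1.** *Fix k ≥ 1 and e ≥ 0. A group is* (k, e)-anonymous, *or just* anonymous, *if it has at least k distinct values and error at least e. A partition is anonymous if all its groups are.*

Adding items cannot reduce the number of distinct values or the error. Hence:

> **(M)** A group that contains an anonymous group is anonymous.

In particular, an anonymous partition exists exactly when D itself is anonymous. We assume this throughout.

A partition is *non-overlapping* if its spans are pairwise disjoint. One may also allow consecutive spans to share an endpoint. We construct disjoint spans, so Theorem 4 holds under either convention.

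## 4. PERMUTATION ANONYMIZATION

Fix a partition of the rows. A *rearrangement* is a table obtained by permuting the sensitive values within each group, leaving the quasi-identifiers in place. The released table is a random rearrangement.

As in [5], the partition is treated as given, and public information concerns only identifiers and quasi-identifiers. Every rearrangement is therefore a possible original table. An attacker *derives a cover* A for an individual in the table if the set A contains that individual's sensitive value in every possible original table.

**THEOREM 1.** *In this model, if the partition is (k, e)-anonymous, then every cover an attacker can derive has at least k values and range at least e.*

PROOF. For each value v in the individual's group, some rearrangement gives v to that individual. So the cover contains all values of the group, and (M) applies. □

This is the argument sketched in [5], stated directly.

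## 5. AGGREGATE QUERY ANSWERING

A query selects rows by a condition on the quasi-identifiers and aggregates their sensitive values. If the aggregate is undefined on the empty multiset, we assume that some row is selected.

The permuted table reveals the number hᵢ of selected rows in group i. Its bounds L and U are the least and greatest aggregates obtainable by choosing hᵢ items from group i, for every i. For SUM, AVERAGE, MIN, MAX and COUNT, these extremes are attained by choosing the hᵢ smallest or the hᵢ largest items in each group. They are thus the bounds computed in [5].

A *generalization* replaces each row's quasi-identifiers by a coarser label, and rows with the same label form a group. Bounds computed from the generalized table are *valid* if they contain the query's answer, whenever it is defined, on every table that generalizes to it.

**THEOREM 2.** *For any aggregate query, any valid bounds from a generalized table include the bounds [L, U] from the permuted table with the same partition.*

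PROOF. Any choice of hᵢ items from each group can be moved to the selected rows by a rearrangement. So L and U are the true answers on two rearrangements. Rows in a group have the same label, so rearranging leaves the generalized table unchanged. Valid bounds therefore contain both L and U. □

## 6. NON-OVERLAPPING (K, E)-ANONYMOUS PARTITIONS

Both optimization theorems follow from one lemma.

**LEMMA 6.1.** *For every anonymous partition P of D there is a non-overlapping anonymous partition Q of D such that each span of Q is covered by at most two spans of P.*

PROOF. Let K₁ be a group of P with the least minimum. Given Kⱼ, let Kⱼ₊₁ be a group with the least minimum among those whose minimum exceeds max Kⱼ. Stop at Kₜ, when no such group exists. Put aⱼ = min Kⱼ and aₜ₊₁ = ∞, and let Q consist of

$$B_j=\{\text{items } x\in D : a_j\le x<a_{j+1}\},\qquad j=1,\dots,t.$$

Since a₁ = min D, this is a non-overlapping partition of D. Each Bⱼ contains Kⱼ, so it is anonymous by (M).

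Let H be the group of P that contains a largest item of Bⱼ. Then min H < aⱼ₊₁. No group of P has its minimum strictly between max Kⱼ and aⱼ₊₁, so min H ≤ max Kⱼ. Hence I(Kⱼ) and I(H) together cover [aⱼ, max Bⱼ] = I(Bⱼ). □

### 6.1 The Minimum Sum-of-Error Problem

We count arithmetic operations and comparisons at unit cost.

**THEOREM 3.** *Given D in sorted order, a (k, e)-anonymous partition minimizing sum(P) over all (k, e)-anonymous partitions can be computed in O(n) time and space.*

PROOF. In Lemma 6.1, the spans of Q are disjoint and lie in the union of the spans of P. Comparing total lengths gives sum(Q) ≤ sum(P). So some optimal partition consists of *runs* x_d, …, x_i of consecutive items.

Let f(i) be the least total error of a partition of x₁, …, xᵢ into anonymous runs, with f(0) = 0 and f(i) = ∞ if there is none. Let p(i) be the largest d ≤ i for which x_d, …, x_i is anonymous, or 0 if there is none. By (M), this run is anonymous exactly when d ≤ p(i), and p is nondecreasing. Choosing the last run gives

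$$f(i)=x_i+\min_{1\le d\le p(i)}\bigl(f(d-1)-x_d\bigr),\tag{1}$$

where an empty minimum is ∞.

The terms of this minimum do not depend on i, and their index set only grows. Algorithm 1 therefore evaluates (1) with a running minimum. It uses the numbers r[i] of distinct values among x₁, …, xᵢ, which take one pass to compute. The run x_d, …, x_i has r[i] − r[d] + 1 distinct values, so the while loop ends with d = p(i) + 1.

The index d advances at most n times in all, which gives the time bound. The last run of an optimal partition begins at start[n], and the earlier runs are recovered by repeating this step on the remaining prefix. □

**Algorithm 1** Minimum sum of errors on sorted input

```
f[0] = 0;  d = 1;  best = infinity;  arg = 0
for i = 1 to n do
    while d ≤ i and r[i] − r[d] + 1 ≥ k and x[i] − x[d] ≥ e do
        if f[d−1] − x[d] < best then
            best = f[d−1] − x[d];  arg = d
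        d = d + 1
    f[i] = x[i] + best;  start[i] = arg
```

The bounds stated in [5] are O(n²) for preprocessing, time and space.

### 6.2 The Minimum Max-of-Error Problem

**THEOREM 4.** *Let P minimize max(P) over all (k, e)-anonymous partitions of D, and let P′ minimize it over the non-overlapping ones. Then max(P′) ≤ 2·max(P).*

PROOF. Apply Lemma 6.1 to P. Each span of Q is covered by at most two intervals of length at most max(P), so max(P′) ≤ max(Q) ≤ 2·max(P). □

The constant cannot be lowered.

**PROPOSITION 6.2.** *For all integers N ≥ k ≥ 2 there is an instance with e = N in which max(P′) = (2 − 1/N)·max(P).*

PROOF. Let D be the union of

$$\{0,\dots,k-2\}\cup\{N\}\quad\text{and}\quad\{N-1\}\cup\{2N-k+1,\dots,2N-1\}.$$

These sets are disjoint, and each has k values and error N = e. Hence max(P) = N.

Since D has 2k items, a non-overlapping anonymous partition with more than one group would have the k smallest items as a group. That group has error N − 1 < e, which is impossible. So P′ = {D}, and max(P′) = 2N − 1. □

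## 7. RELATED WORK

The model, Theorems 1, 2 and 4, and the quadratic form of Theorem 3 are due to Koudas et al. [5]. So is the use of dynamic programming over runs for the sum-of-error problem. No result of [5] is used in our proofs.

The selection in Lemma 6.1 is a variant of the textbook greedy scan for disjoint intervals. Choosing disjoint feasible cores and attaching the remaining points is also a familiar method in clustering with lower bounds. Aggarwal et al. [1] use it in their 2-approximation for r-gather, and Armon [2] uses it for r-gathering. Recently, van Dijk et al. [3] applied it to connected clusters under the diameter objective. These works bound cluster sizes from below and do not impose a minimum range. What we add is the observation that, on a line, cutting at the left ends of the cores gives a cover by two old spans. That cover controls the sum and the maximum at once.

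For univariate microaggregation, where the constraint is a minimum group size, Hansen and Mukherjee [4] optimize over runs by a shortest-path computation. Stamm and Schaub [7] obtain linear time on sorted data for several costs, including the sum of half-ranges. Theorem 3 is an analogue for the (k, e) constraint, and its running minimum is a standard device.

Xiao and Tao [8] proposed Anatomy, which also releases exact quasi-identifiers together with grouped sensitive values. The view of such a release as a set of possible tables, used in sections 4 and 5, is standard; see Martin et al. [6]. We claim no new idea in those two sections.

## 8. CONCLUSION

One left-to-right selection turns any (k, e)-anonymous partition into a non-overlapping one. It at most doubles the largest error and does not increase the total error. This proves the factor-two theorem of [5] and the structural fact behind its sum-of-error algorithm.

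Lemma 6.1 uses anonymity only through (M). The factor-two theorem therefore holds for every requirement on groups of real values that is preserved by adding items. We have not treated the exact O(n⁶) algorithm of [5] for the max-of-error problem, and it would be interesting to simplify it too.
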